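# The Fading Memory Threshold of Memristor Reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of memristors is useful as a reservoir computer only if it forgets its initial state. Sheldon, Kolchinsky and Caravelli proved that it does so locally when the input has norm at most $\alpha\beta(1-\chi)^2/\chi$. Here $\alpha$ and $\beta$ are the decay and activation constants, and $\chi=1-R_{\rm on}/R_{\rm off}$. We study the largest amplitude at which every network forgets every initial state, including the hard limits on the memristor variables. This threshold is exactly $\alpha\beta(1-\chi)$ when $R_{\rm off}>2R_{\rm on}$, and it is of order $\alpha\beta(1-\chi)/\chi^2$ for all $\chi$. The improvement is by an unbounded factor at both ends of the range of $\chi$. The proof rests on a criterion that involves only the peak current along one trajectory and is independent of network size. For weakly nonlinear devices we find the optimal constant in this criterion. We also give an exact condition for state separation.

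## Introduction

A reservoir computer processes a time series by feeding it to a dynamical system and fitting a linear readout to the state [1, 2]. The readout is meaningful only if that state is determined by the input history, with the distant past having little effect. This is the fading memory property, which also underlies approximation by Volterra series [3].

Memristors [4] supply both memory and nonlinearity, and have been used to build reservoirs in hardware [5]. Their networks obey a closed equation of motion derived by Caravelli, Traversa and Di Ventra [6]. For this model, Sheldon, Kolchinsky and Caravelli [7] proved local fading memory and state separation under the condition

$$\|u(t)\|_2\le \alpha\beta\,\frac{(1-\chi)^2}{\chi}.\tag{1}$$

Related work has established bistability and transient instability at stronger constant voltages [8], Lyapunov functions for memristive circuits [9], and coexisting attractors in pulse-driven devices [10]. Recently, fading memory was derived for a current-driven device whose internal dynamics is assumed to be incrementally stable [11]. We know of no improvement of (1) for voltage-driven networks with arbitrary inputs. That condition leaves open how far the drive can be raised and whether distant initial states are forgotten. It also forces the typical voltage per edge to vanish as the network grows.

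In this paper we replace (1) by a global condition that is exact for $\chi>1/2$ and optimal up to a constant factor for every $\chi$. For $\chi\le1/2$, constant inputs never produce two steady states. We show that fading memory is nevertheless lost through a parametric instability, which occurs in a circuit of three memristors.

The next section fixes the model and definitions. We then state the results on amplitude, current, network size and state separation. All proofs are in the supplemental material that follows the discussion.

## Background

### Circuit Model

Each of the $N$ edges of a directed graph carries a voltage generator in series with a memristor. The memristor has resistance $R_{\rm off}(1-\chi\eta_e)$, where $0<\chi<1$ and hard barriers keep $\eta_e$ in $[0,1]$. Away from the barriers [6, 7],

$$\dot\eta=-\alpha\eta+\beta^{-1}\big(I-\chi\,\Omega\,\mathrm{diag}\,\eta\big)^{-1}\Omega u,$$

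where $\Omega$ is the orthogonal projector onto the cycle space. A single memristor in a closed loop has $\Omega=1$.

We measure time in units of $1/\alpha$ and set $x=\chi\eta$ and $s=\chi u/(\alpha\beta)$. With the barriers included, the equation becomes

$$\dot x=-x+i-n,\qquad i=G(x)s,\qquad G(x)=(I-\Omega\,\mathrm{diag}\,x)^{-1}\Omega,\tag{2}$$

on the cube $[0,\chi]^N$. The vector $i$ is the dimensionless current. The barrier force satisfies $n_e\le0$ if $x_e=0$, $n_e\ge0$ if $x_e=\chi$, and $n_e=0$ otherwise.

Inputs are bounded and measurable. Solutions are absolutely continuous and satisfy (2) almost everywhere. They exist, are unique and depend continuously on the initial state, because (2) is a Lipschitz perturbation of the normal cone of a convex set [12].

### Fading Memory

A network has *global fading memory* for an input if any two solutions driven by that input approach each other as $t\to\infty$. We define the threshold $U_*$ as the supremum of all $U$ for which every network has global fading memory for every input with $\|u(t)\|_2\le U$.

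## Results

### The Amplitude Threshold

**Theorem 1 (Fading Memory of Memristor Networks).** *For every $0<\chi<1$,*

$$\frac1{12}\,\frac{1-\chi}{\chi^2}\ \le\ \frac{U_*}{\alpha\beta}\ \le\ 24\,\frac{1-\chi}{\chi^2}.$$

*If $\chi>1/2$, then $U_*=\alpha\beta(1-\chi)$ exactly. If $\chi\le1/2$, then also $U_*\ge\alpha\beta(1-\chi)(2-3\chi)/\chi$.*

*Let $U$ be strictly below one of the applicable lower bounds. Every input on $\mathbb R$ with $\|u(t)\|_2\le U$ has a unique solution $\eta[u]$ defined on all of $\mathbb R$, which attracts all other solutions exponentially. For two such inputs,*

$$\|\eta[u](t)-\eta[u'](t)\|_2\le C\int_0^\infty e^{-\gamma\tau}\,\|u(t-\tau)-u'(t-\tau)\|_2\,d\tau.\tag{3}$$

*The constants $C,\gamma>0$ do not depend on the network or its size.*

Inequality (3) gives fading memory in the sense of Boyd and Chua [3]. For $\chi>1/2$ the threshold exceeds (1) by the factor $R_{\rm off}/R_{\rm on}-1$, which is $99$ for an on/off ratio of $100$. The matching counterexample is the known bistability of a single memristor [8], so the theorem says that no network or waveform fails earlier.

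As $\chi\to0$ the gain over (1) is of order $1/\chi$. The new bound is strictly larger for every $\chi\ne1/2$. Our counterexamples contain repelling trajectories, so the upper bounds apply to local fading memory as well.

For $\chi\le1/2$ the static voltage across each device is a strictly increasing function of its current. Steady states are then unique, by Duffin's argument [13]. The upper bound instead uses a periodic drive that raises one memristor state while the rest of the circuit has low resistance, and lowers it while the rest has high resistance. A perturbation gains more on the way up than it loses on the way down.

### A Criterion on the Peak Current

The lower bounds come from a statement about currents. Put

$$J_0=1-\chi\quad(\chi>\tfrac12),\qquad J_0=\max\Big\{2-3\chi,\ \frac1{12\chi}\Big\}\quad(\chi\le\tfrac12).$$

**Theorem 2 (Peak Current Criterion).** *Let $0<J<J_0$. Suppose that one solution $x$ of (2) has $\|x(0)\|_\infty\le J$ and $\|i(t)\|_\infty\le J$ for $t\ge0$. Then every solution $x'$ with the same input satisfies*

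$$\|x(t)-x'(t)\|_2\le Ce^{-\gamma t}\|x(0)-x'(0)\|_2,\tag{4}$$

*where $C,\gamma>0$ depend only on $\chi$ and $J$. For $\chi>1/2$ the conclusion can fail at $J=J_0$. For every $\chi$ it can fail at $J=18/\chi$.*

Nothing is assumed about the currents along $x'$. It is therefore enough to bound the currents of the trajectory started from rest.

For weakly nonlinear devices we can identify the best constant.

**Theorem 3 (Optimal Constant).** *For every $0<\theta<8$ there is $\delta>0$ such that the conclusion (4) of Theorem 2 holds with $J=\theta/\chi$ whenever $N\chi\le\delta$. For every $\theta>8$ there is a fixed network on which it fails with $J=\theta/\chi$, for all $\chi$.*

In terms of voltages, every fixed network has global fading memory when $\|\Omega u\|_\infty\le\theta\alpha\beta/\chi^2$, provided that $\theta<8$ and $\chi$ is small enough. The number $8$ cannot be increased.

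### Large Networks

If all generators have comparable amplitudes, (1) limits each to $O(N^{-1/2})$. The current criterion can allow much more. Let $\Lambda$ be the largest absolute row sum of $\Omega\neq0$.

**Corollary 4 (Drive per Edge).** *Global fading memory and (3) hold whenever*

$$\|u(t)\|_\infty\le\frac{\alpha\beta}{4\chi\Lambda}\min\{1-\chi,\ 1/\Lambda\}.$$

*On the periodic $\ell\times\ell$ triangular lattice, with any orientation of the memristors, $\Lambda=O(\log N)$.*

Every generator of this lattice may thus have amplitude of order $1/\log^2N$.

### State Separation

The barriers can erase differences between inputs. For example, a single memristor at rest responds to no negative voltage. We describe this effect for the usual drive $u(t)=v\,h(t)$, with fixed weights $v\ne0$ and a scalar signal $h$.

**Theorem 5 (State Separation).**

1. *At any amplitude, two signals that produce the same trajectory agree at almost every time at which some edge with $(G(x)v)_e\ne0$ is off the barriers.*
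2. *Let $0<U<\alpha\beta(1-\chi)$. On signals with $\|v\,h(t)\|_2\le U$, the map $h\mapsto\eta[vh]$ is injective if and only if $\Omega v$ has entries of both signs.*
3. *For every $\chi$ and every $U>\alpha\beta(1-\chi)$, there is a network with $\Omega v$ of both signs in which two different signals of amplitude at most $U$ produce the same trajectory.*

Local separation therefore holds throughout the range of Theorem 1. Separation of all signals, together with fading memory, has the exact threshold $\alpha\beta(1-\chi)$ for every $\chi$.

## Discussion

We have located the amplitude at which memristor networks can lose fading memory. When $R_{\rm off}>2R_{\rm on}$, the limit is set by the bistability of one device. For smaller resistance ratios, a time-dependent drive can exploit the coupling between devices and the barriers, and the limit has order $\alpha\beta/\chi^2$.

Some questions remain. For $\chi\le1/2$ we have found $U_*$ only up to a constant factor. At $\chi=1/2$ our lower bound coincides with (1), and the gain there is global convergence. We do not know whether the constant $8$ holds uniformly in $N$. Finally, $U_*$ is a worst case over networks and waveforms. For a particular design, Theorem 2 may certify a much stronger drive.

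## Supplemental Material

We write $\|\cdot\|$ for the Euclidean or operator norm and $\circ$ for the entrywise product. Differential relations hold almost everywhere.

### I. Comparing Two Trajectories

Let $r=1-x$ and $R=\mathrm{diag}\,r$. The current is the unique vector in the range of $\Omega$ with $\Omega Ri=\Omega s$. If the columns of $E$ form an orthonormal basis of that range, then $G=E(E^TRE)^{-1}E^T$. Hence $R^{1/2}GR^{1/2}$ is an orthogonal projector, and

$$\|G\|\le\frac1{1-\chi},\qquad\|G-\Omega\|\le\frac{\chi}{1-\chi}.\tag{5}$$

Almost everywhere, a coordinate on a barrier has $\dot x_e=0$. This gives $|n_e|\le|i_e|$ and $|\dot x_e|\le|i_e|+\chi$.

Let primes refer to a second solution and put $d=x-x'$. From $\Omega R'i=\Omega(s+i\circ d)$ and the signs of the barrier forces,

$$i-i'=G'(i\circ d+s-s'),\qquad n_ed_e\ge0\ge n'_ed_e.\tag{6}$$

Suppose that $\|i\|_\infty\le J$ and set $L=J/(1-\chi)$. Then

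$$\frac{d}{dt}\|d\|\le L\|d\|+\frac{\|s-s'\|}{1-\chi}.\tag{7}$$

When $s=s'$, the variables $w=e^td$ and $\mu=e^t(n-n')$ obey

$$\dot w=f-\mu,\qquad f=G'(i\circ w),\qquad\|f\|\le L\|w\|,\qquad\mu_ew_e\ge0.\tag{8}$$

### II. Proof of the Peak Current Criterion

The counterexamples are in Section V. Since $\dot x_e<0$ whenever $x_e>J$, we have $\|x(t)\|_\infty\le\min\{J,\chi\}$ for all $t\geq0$.

**A. The range $J<\max\{1-\chi,\,2-3\chi\}$.** On each edge we use the Bregman divergence $\psi=\frac16(r+2r')d^2$. It lies between $\frac{1-\chi}2d^2$ and $\frac12d^2$, and

$$\partial_x\psi=(r'-d/2)\,d,\qquad\partial_{x'}\psi=-r'd.$$

Because $r'-d/2=(r+r')/2>0$, both barrier terms in $\dot\psi$ are nonpositive by (6). Thus

$$\dot\psi\le r'd\,(i-i'-d)-\tfrac12d^2(i-x).$$

Put $z=R'^{1/2}d$ and $P=R'^{1/2}G'R'^{1/2}$. Summing over edges and using (6),

$$\frac d{dt}\sum_e\psi_e\le-\|z\|^2+z\cdot\big(P-\tfrac12I\big)R'^{-1}(i\circ z)+\frac12\sum_e\frac{x_e}{r'_e}z_e^2.$$

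As $P$ is an orthogonal projector, $\|P-\frac12I\|=\frac12$. The right side is therefore at most

$$-\Big(1-\frac{J+\min\{J,\chi\}}{2(1-\chi)}\Big)\|z\|^2.$$

The bracket is positive exactly in the stated range, which proves (4) there.

This range covers all cases with $\chi\ge1/22$, since $12\chi(2-3\chi)\ge1$ on $[1/22,1/2]$. For smaller $\chi$ we need to control the displacement caused by the barriers.

**Lemma A.** *If $\dot w=f-\mu$ with $\mu_ew_e\ge0$, then*

$$\|w(t)-w(0)\|\le\int_0^t\|f\|+\Big(2\int_0^t\mu\cdot w\Big)^{1/2}.$$

*Proof.* Consider one coordinate. By symmetry we may assume $w_e(t)\le w_e(0)$. For $\tau>0$, let $\phi(y)=y/\tau$ on $[0,\tau]$ and $\phi(y)=1$ elsewhere. The sign condition gives $\mu_e\phi(w_e)\le\mu_ew_e/\tau$. Hence

$$w_e(0)-w_e(t)-\frac\tau2\le\int_{w_e(t)}^{w_e(0)}\phi(y)\,dy=\int_0^t(\mu_e-f_e)\phi(w_e)\le\int_0^t|f_e|+\frac1\tau\int_0^t\mu_ew_e.$$

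Optimize over $\tau$, then combine the coordinates by Minkowski's inequality. ∎

**B. The range $\chi\le1/22$.** We may take $J=1/(12\chi)$. Then $L\ge1$, so $\|\dot x\|_\infty\le J+\chi\le L$. Define

$$\Gamma(a,w)=w\cdot\Omega(a\circ w),\qquad\zeta=x-\chi/2,\qquad V=\tfrac12\|w\|^2-\Gamma(\zeta,w).$$

The function $V$ lies between $\frac{1-\chi}2\|w\|^2$ and $\frac{1+\chi}2\|w\|^2$. We also have

$$|\Gamma(a,w)-\Gamma(a,\tilde w)|\le\|a\|_\infty(\|w\|+\|\tilde w\|)\,\|w-\tilde w\|.\tag{9}$$

Work on $[0,T]$ with $T=\chi/(2L)$, and set $M=\max_{[0,T]}\|w\|$ and $Q=\int_0^T\mu\cdot w$. By (8) and Lemma A,

$$M\le e^{\chi/2}\|w(0)\|,\qquad\|w(t)-w(0)\|\le\tfrac\chi2M+\sqrt{2Q}.\tag{10}$$

Since $i=\dot x+x+n$,

$$w\cdot f=w\cdot(G'-\Omega)(i\circ w)+\Gamma(x,w)+\Gamma(n,w)+\Gamma(\dot x,w).$$

The first two terms sum to at most $(\chi L+\chi)M^2$. For the third, note that $0\le n_ed_e\le\chi J$ and $e^{2t}n_ed_e\le\mu_ew_e$. The inequality $y\le\frac14+y^2$ then gives

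$$\Gamma(n,w)=e^{2t}\sum_e(\Omega d)_e\,n_ed_e\le\tfrac14\mu\cdot w+\chi JM^2.$$

Integrating $\frac d{dt}\frac12\|w\|^2=w\cdot f-\mu\cdot w$, we obtain

$$V(T)-V(0)\le-\tfrac34Q+TM^2(2\chi L+\chi)+D,$$

where

$$D=\int_0^T\big[\Gamma(\dot x,w)-\Gamma(\dot x,w(0))\big]dt-\big[\Gamma(\zeta(T),w(T))-\Gamma(\zeta(T),w(0))\big].$$

By (9), (10) and $LT+\chi/2=\chi$,

$$D\le2\chi M\big(\tfrac\chi2M+\sqrt{2Q}\big)\le\tfrac{11}3\chi^2M^2+\tfrac34Q.$$

Now $\chi^2=2\chi LT$ and $\chi L\le11/126$. Also $M^2\le2e^\chi V(0)/(1-\chi)\le2.2\,V(0)$. Therefore

$$V(T)-V(0)\le TM^2\big(\tfrac{28}3\chi L+\chi\big)\le0.861\,TM^2\le1.9\,T\,V(0).$$

So $\frac12\|d\|^2-\Gamma(\zeta,d)=e^{-2t}V$ is multiplied by at most $e^{-T/10}$ over the interval. The same argument applies to every later interval of length $T$, and (7) controls intermediate times. This proves (4). ∎

### III. Proof of the Optimal Constant

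We prove the first half of Theorem 3 here and the second in Section V. The proof uses a flux variable of the kind that is conserved in nonvolatile memristive circuits [14]. We modify its norm near the coordinate hyperplanes, in the spirit of the norms that Dupuis and Ishii use for oblique reflection [15].

Let $J=\theta/\chi$ with $\theta<8$, and let $N\chi$ be small. All constants in $O(\cdot)$ are absolute. Assume $d(0)\neq0$ and divide $w$, $\mu$ and $f$ by $\|d(0)\|$. We work on the largest interval $[0,t_*]\subset[0,1]$ on which $\|w\|\le3$.

**The flux variable.** Put $\kappa=\chi/(2-\chi)$ and $\xi=(2x-\chi)/(2-\chi)$. Then $|\xi_e|\le\kappa$ and $\xi_en_e=\kappa|n_e|$. The vector $i-\Omega(\xi\circ i)=\Omega s/(1-\chi/2)$ is the same for both solutions. Define

$$Y=w-\tfrac12\Omega\big((\xi+\xi')\circ w\big),\qquad\text{so that}\quad\|Y-w\|\le3\kappa.$$

The derivative of $\frac12(\xi+\xi')\circ d$ is $\xi\circ\dot x-\xi'\circ\dot x'$. The currents therefore cancel from $\dot Y$. Since $\|\xi\circ x-\xi'\circ x'\|=O(\chi)\|d\|$, what remains is

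$$\dot Y=-\mu+\kappa\,\Omega\nu+O(\chi),\qquad|\nu_e|\le|\mu_e|.\tag{11}$$

Here $\nu_e=e^t(|n_e|-|n'_e|)/\|d(0)\|$, and the error is measured in the Euclidean norm.

**A Lyapunov function.** Let $g_e=\mathrm{sgn}(Y_e)\max\{|Y_e|-3\kappa,0\}$ and $q=\Omega g$. Each $g_e$ is zero or has the sign of $w_e$, and $|w_e|-6\kappa\le|g_e|\le|w_e|$. In particular $\|q\|\le3$. With $\epsilon=20\kappa^2\sqrt N$, which is at most $\kappa$, define

$$W=\tfrac12\|g\|^2+\sum_e(\kappa|q_e|+\epsilon)\min\{|w_e|,10\kappa\}.$$

Then $W=\frac12\|w\|^2+O(N\chi)$.

Let $S=\{e:|w_e|<10\kappa\}$. Equation (11) gives

$$\frac d{dt}\tfrac12\|g\|^2\le\sum_e(\kappa|q_e|-|g_e|)|\mu_e|+O(\chi),\qquad\|\dot q\|_1\le\sqrt N\big(2\|\mu\|_1+O(\chi)\big).$$

Equation (8) gives $\frac d{dt}|w_e|\le|f_e|-|\mu_e|$. This includes the set $w_e=0$, where $\mu_e=f_e$ almost everywhere. The derivative of the sum in $W$ is thus at most

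$$\sum_{e\in S}(\kappa|q_e|+\epsilon)(|f_e|-|\mu_e|)+\epsilon\|\mu\|_1+O(\chi).$$

For $e\in S$, the total coefficient of $|\mu_e|$ in $\dot W$ is $-|g_e|$. For $e\notin S$ we have $|g_e|\ge4\kappa$, so it is at most $3\kappa-4\kappa+\epsilon\le0$. Since $\epsilon\|f\|_1=O(N\chi)$, we conclude that

$$\dot W\le\kappa\,\|q_S\|\,\|f_S\|+O(N\chi).$$

**The constant.** The block of $\Omega$ with rows in $S$ and columns outside $S$ is also a block of $\Omega-\frac12I$. Its norm is therefore at most $\frac12$. Using $\|g_S\|\le\|w_S\|\le10\kappa\sqrt N$ and (5),

$$\|q_S\|\le\tfrac12\|w\|+O(N\chi),\qquad\|f_S\|\le J\big(\tfrac12\|w\|+O(N\chi)\big).$$

As $\kappa J=\theta/2+O(\chi)$, we get $\dot W\le\frac\theta8\|w\|^2+O(N\chi)$. Gronwall's inequality yields

$$\|w(t)\|\le(1+O(N\chi))\,e^{\theta t/8}<3.$$

Hence $t_*=1$ and $\|d(1)\|\le(1+O(N\chi))e^{\theta/8-1}\|d(0)\|$. The factor is below one when $N\chi$ is small enough. Iterating over unit intervals proves (4). ∎

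### IV. From Currents to Voltages

**Lemma B.** *Let $p\in\{2,\infty\}$, let $\Lambda_p$ be the norm of $\Omega$ on $\ell^p$, and put $m=\min\{J,\chi\}$. Suppose that $\Lambda_pm<1$ and $\|\Omega s(t)\|_p\le J(1-\Lambda_pm)$. Then the box $[0,m]^N$ is forward invariant, and $\|i\|_\infty\le J$ on it.*

*Proof.* On the box, $i=\Omega s+\Omega(x\circ i)$ gives $\|i\|_p\le J$. If $m=\chi$, invariance is automatic. If $m=J<\chi$, solve (2) with the upper barrier moved to $J$. On that barrier the force is $i_e-J\le0$, so it vanishes. The solution therefore also solves the original problem, and uniqueness gives invariance. ∎

**Lower bounds in Theorem 1.** Take $p=2$, so that $\Lambda_2\le1$, and let $J$ increase to $J_0$. Lemma B and Theorem 2 give global fading memory for every bound on $\|s\|$ strictly below

$$\chi(1-\chi)\quad(\chi>\tfrac12),\qquad(1-\chi)J_0\quad(\chi\le\tfrac12).$$

Multiplying by $\alpha\beta/\chi$ gives the stated bounds.

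**The filter.** For an input on $\mathbb R$, start from rest at time $-T$. By (4), these solutions converge locally uniformly as $T\to\infty$. Their limit $x[s]$ is a solution lying in the box, so it attracts every solution. Applying (4) from arbitrarily early times shows that it is the only solution on $\mathbb R$.

To prove (3), fix $t$ and let $s^k$ equal $s'$ before time $t-k$ and $s$ afterwards. These inputs obey the same amplitude bound. We have $x[s^0](t)=x[s'](t)$ and, by (4), $x[s^k](t)\to x[s](t)$. The solutions $x[s^k]$ and $x[s^{k+1}]$ agree until time $t-k-1$. Applying (7) for one unit of time and then (4),

$$\|x[s^k](t)-x[s^{k+1}](t)\|\le Ce^{-\gamma k}\,\frac{e^L}{1-\chi}\int_{t-k-1}^{t-k}\|s-s'\|.$$

Summing over $k\ge0$ gives (3).

**Voltage form of Theorem 3.** Apply Lemma B with $p=\infty$ and $J=\theta'/\chi$, where $\theta<\theta'<8$. For a fixed network, $\Lambda_\infty\chi\to0$ as $\chi\to0$.

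**Proof of Corollary 4.** Take $p=\infty$ and $J=\frac12\min\{1-\chi,1/\Lambda\}$. Then $J<J_0$ and $\|\Omega s\|_\infty\le\Lambda\|s\|_\infty\le J/2$, so Lemma B and the argument above apply.

Reversing edges does not change $\Lambda$. With a translation-invariant orientation of the lattice, $I-\Omega$ is a Fourier multiplier. Its symbol is zero at $\omega=0$, and elsewhere it is $bb^*/|b|^2$, with

$$b(\omega)=\big(e^{\mathrm i\omega_1}-1,\ e^{\mathrm i\omega_2}-1,\ e^{\mathrm i(\omega_1+\omega_2)}-1\big)^T.$$

Its derivatives of order $k$ are $O(|\omega|^{-k})$. A smooth dyadic partition covers the nonzero lattice frequencies by $O(\log\ell)$ pieces, supported where $|\omega|$ is of order $2^{-l}$. Three integrations by parts bound the kernel of each piece by $O\big(4^{-l}(1+2^{-l}|z|)^{-3}\big)$ for $z\in\mathbb Z^2$. This has sum $O(1)$, and reducing modulo $\ell$ does not increase the $\ell^1$ norm. Hence $\Lambda=O(\log\ell)$. ∎

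### V. Circuits That Do Not Forget

**A. One memristor.** Let $\chi>1/2$, $\Omega=1$ and $s=\chi(1-\chi)$. Both $x=1-\chi$ and $x=\chi$ are equilibria, and $\dot x<0$ between them. The first has current $1-\chi$. This proves $U_*\le\alpha\beta(1-\chi)$ and the sharpness of $J_0$.

**B. A periodically driven network.** Let $0<\chi<1$ and $k\ge1$. Join two nodes by $k+1$ edges in one direction and $k$ edges in the other. Apply the same voltage $\sigma(t)$ on each edge of the second group, and none on the first.

Consider states equal to $a$ on the first group and $b$ on the second. Put $\lambda=1+1/k$ and $c=1+\lambda$. Kirchhoff's laws give currents $j$ and $\lambda j$ on the two groups. Away from the barriers,

$$\dot a=-a+j,\qquad\dot b=-b+\lambda j,\qquad j=\sigma/\rho,\qquad\rho=c-a-\lambda b.$$

We claim that if

$$j_0>\chi+\frac{2c^2(1-\chi)}{\lambda\chi},\tag{12}$$

then some periodic input with $|\sigma|\le cj_0$ has two distinct periodic responses. One of them is repelling and has peak current $\lambda j_0$.

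*The reference orbit.* Fix a small $\varepsilon>0$ and start at $(a,b)=(\varepsilon,0)$. Impose $j=j_0$ until $a=\chi-\varepsilon$, and then $j=-j_0$ until $a=\varepsilon$. Define the input by $\sigma=j\rho$ along this path, extended periodically. The period satisfies

$$e^T\to\frac{j_0+\chi}{j_0-\chi}\qquad(\varepsilon\to0).$$

While $b$ is free, $\lambda a-b$ decays as $e^{-t}$. Without the barrier, the rising half would end with $b\ge\lambda(\chi-2\varepsilon)>\chi$. So $b$ reaches $\chi$ earlier and stays there. The falling half begins with $\lambda a-b=\lambda(\chi-\varepsilon)-\chi>0$. For small $\varepsilon$, therefore, $b$ reaches $0$ while $a$ is still above a positive constant independent of $\varepsilon$.

The orbit is thus periodic, and $\lambda a-b\ge0$ in both free phases. It ends with an interval at $b=0$ whose length is bounded below as $\varepsilon\to0$.

*The return map.* By (7), solutions starting in $[0,\varepsilon]\times\{0\}$ stay within $O(\varepsilon)$ of the reference for one period. On the final interval, their $b$ decreases at speed at least $\lambda(1-\chi)j_0$ until it vanishes. For small $\varepsilon$ they all return to $b=0$. The period map thus defines a continuous function $F:[0,\varepsilon]\to[0,\chi]$ with $F(\varepsilon)=\varepsilon$.

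The reference meets each barrier transversally and is pressed strictly against it until the input changes sign. Hence $F$ is differentiable at $\varepsilon$. Write the variations of $a$ and $b$ as $e^{-t}A$ and $e^{-t}B$, and put $Z=A+\lambda B$. Then

$$\dot A=jZ/\rho,$$

with $\dot B=\lambda\dot A$ while $b$ is free and $B=0$ while it is pinned. At impact $B$ is reset to zero. The variation $A$ is continuous there, because $\dot a$ does not jump.

Consider a half-period that starts with $A=A_0>0$ and $B=0$, and ends with $b=b_1\in\{0,\chi\}$. In the free phase $\dot Z=(1+\lambda^2)jZ/\rho$. So $Z>0$ and $A=(Z+\lambda^2A_0)/(1+\lambda^2)>0$. In the pinned phase $A$ also stays positive. The quantity

$$\Psi=(c-a-\lambda b_1)A+(b_1-b)B$$

is continuous at impact. Direct differentiation gives $\dot\Psi=aA\geq0$ in the pinned phase, and in the free phase

$$\dot\Psi=aA+bB=(a-b/\lambda)A+(b/\lambda)Z\ge0.$$

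Comparing $\Psi$ at the two ends of each half-period, we obtain

$$F'(\varepsilon)\ge e^{-T}\,\frac{c-\lambda\chi-\varepsilon}{c(1-\chi)+\varepsilon}\cdot\frac{c-\chi+\varepsilon}{c-\varepsilon}\ \xrightarrow[\varepsilon\to0]{}\ \frac{j_0-\chi}{j_0+\chi}\Big(1+\frac{\lambda\chi^2}{c^2(1-\chi)}\Big).$$

The limit exceeds one exactly when (12) holds. For small $\varepsilon$ we then have $F(a)<a$ just below $\varepsilon$, whereas $F(0)\ge0$. So $F$ has a second fixed point in $[0,\varepsilon)$, which proves the claim.

*Consequences.* The value $j_0=2c^2/(\lambda\chi)$ satisfies (12) and gives peak current $2c^2/\chi$. This equals $18/\chi$ for $k=1$, and $2c^2\to8$ as $k\to\infty$. Theorems 2 and 3 are now complete.

The vector $\Omega s$ is the current at $x=0$, with entries $\sigma/c$ and $\lambda\sigma/c$. Hence $\|\Omega s\|_\infty\le\lambda j_0$, which shows that $8$ is also optimal in the voltage form of Theorem 3.

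For $k=1$ we have $\|\Omega s\|\le\sqrt6\,j_0$, and replacing $s$ by $\Omega s$ does not change the dynamics. If $\chi\le1/2$, the right side of (12) is at most $9.5(1-\chi)/\chi$. Since $9.5\sqrt6<24$, we get $U_*\le24\alpha\beta(1-\chi)/\chi^2$. For $\chi>1/2$ this follows from part A. Theorem 1 is proved. ∎

### VI. Proof of State Separation

Use scaled signals, so that $s=vh$. If $h$ and $h'$ produce the same trajectory, then $(h-h')G(x)v=n-n'$. Off the barriers $n_e=n'_e=0$, which proves part 1.

For part 2, choose $J<\min\{\chi,1-\chi\}$ with $J(1-J)\ge\chi U/(\alpha\beta)$. By Lemma B, the filter takes values in $[0,J]^N$ and never meets the upper barrier.

Suppose that two signals give the same trajectory and differ on a set of positive measure. Almost everywhere on this set, part 1 shows that $x_e=0$ on every edge where $y=G(x)v$ is nonzero. Thus $x\circ y=0$, and so $y=\Omega v+\Omega(x\circ y)=\Omega v$. On those edges $\dot x_e=0$, so $hy_e=n_e\le0$ and $h'y_e=n'_e\le0$. If $\Omega v$ has both signs, this forces $h=h'=0$, a contradiction.

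Conversely, suppose $\Omega v$ does not have both signs. Then all signals of one sign leave the network at rest, and the map is not injective.

For part 3, take two separate loops with $v=(1,-\varepsilon)$. The state $(\chi,0)$ is an equilibrium for every constant $h\ge\chi(1-\chi)$. When $U>\alpha\beta(1-\chi)$ and $\varepsilon$ is small, a whole interval of these values satisfies the amplitude bound. ∎
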